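\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Nc}{\mathcal N}
\newcommand{\PD}{\mathcal P}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\uu}{\mathfrak u}
\newcommand{\qrq}{\quad\Rightarrow\quad}

\title{A peak condition for the ISS Lyapunov--Krasovskii theorem\\ with pointwise dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

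\begin{abstract}
Consider a time-delay system whose vector field is continuous and is Lipschitz in the state on bounded sets. Mironchenko, Wirth, Chaillet and Brivadis proved that a Lyapunov--Krasovskii functional (LKF) with pointwise dissipation gives input-to-state stability (ISS) if the same LKF is non-increasing whenever it dominates the input. We show that the LKF needs to be controlled only near its own recent peak. Even there it may increase, at a rate bounded by an Osgood function of its distance to the peak. This bound can be dropped wherever the LKF does not exceed its lower sandwich bound evaluated at the history norm. In a second version, the peak is measured by another functional. As a consequence, any LKF with pointwise dissipation yields ISS when combined with an unrelated non-strict Razumikhin function that is convex, or $C^1$ without nonzero critical points. Planar counterexamples show that the sandwich threshold cannot be raised in general and that the second version fails for every non-Osgood rate. We also prove that uniform global stability with overshoot $\sigma\ge\id$ turns pointwise dissipation into ISS for all systems if and only if $\sigma(s)=s$ for all large $s$.
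\end{abstract}

\noindent\emph{Keywords:} input-to-state stability, time-delay systems, Lyapunov--Krasovskii functionals, Razumikhin functions.

\section{Introduction}

Input-to-state stability (ISS) \cite{Son89} bounds the state of a system by a decaying function of the initial condition plus a function of the input magnitude. For time-delay systems it is characterized by Lyapunov--Krasovskii functionals (LKFs) whose decay rate involves the functional itself \cite{PeJ06,KPJ08,CKP23}. Functionals found in practice often dissipate only pointwise, that is, in terms of the current value of the solution. Without inputs this is enough for asymptotic stability \cite{Kra63}, and it was conjectured in \cite{CPM17} to be enough for ISS. De Iuliis and Pepe \cite{DP26} recently presented a counterexample, so a side condition is needed.

One kind of side condition restricts the growth of the vector field or of the LKF \cite{CPM17,CKPW23,LCW24}. Another kind involves no growth restriction. Extending \cite{KLW17}, Mironchenko, Wirth, Chaillet and Brivadis \cite[Theorem 2.18]{MWCB26} proved that an LKF $V$ with pointwise dissipation yields ISS if, for some gain $\chi$,
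\begin{equation}\label{eq:ugs}
V(\phi)\ge\chi(\|u\|)\qrq \dot V_u(\phi)\le0 .
\end{equation}
Condition \eqref{eq:ugs} makes $V$ a certificate of uniform global stability (UGS). Those authors name its verification as the main limitation of their theorem. They also report, from \cite{BCMW26}, that it cannot be replaced by UGS itself.

This paper weakens \eqref{eq:ugs}, again without growth restrictions. Let $\psi_1(|\phi(0)|)\le V(\phi)$ be the lower bound of the LKF. We show the following.
\begin{itemize}
\item The derivative of $V$ needs a bound only where $V$ is arbitrarily close to its recent peak. The bound may be any Osgood function of the distance to the peak, for instance a linear function of any slope.
\item This bound is needed only for histories with $V(\phi)>\psi_1(\|\phi\|)$.
\item Alternatively, the peak may be measured by a second functional. In particular, the UGS certificate may be a non-strict Razumikhin function unrelated to $V$, provided it is convex, or $C^1$ without nonzero critical points.
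\end{itemize}
The main theorem contains \cite[Theorem 2.18]{MWCB26} and gives an explicit gain. We also determine how far the relaxations can go. For $\psi_1=\id$, the threshold $\psi_1(\|\phi\|)$ cannot be raised on any unbounded set. The version with two functionals fails for every non-Osgood rate. Finally, UGS without overshoot at large amplitudes can replace \eqref{eq:ugs}, while UGS with any larger overshoot cannot.

Section~\ref{sec:main} states the main result. Section~\ref{sec:disc} compares it with earlier work, gives an example and proves the sharpness claims. Section~\ref{sec:tools} collects the tools for the proof, which occupies Section~\ref{sec:proof}. Razumikhin functions and overshoots are treated in Section~\ref{sec:raz}.

\medskip
\emph{Notation.} We write $\R_+=[0,\infty)$, $s^+=\max\{s,0\}$, and $|\cdot|$ for the Euclidean norm and the induced matrix norm. For a fixed $\theta>0$, the space $\X=C([-\theta,0],\R^n)$ carries the maximum norm and $\Uc=L^\infty(\R_+,\R^m)$ the essential supremum norm. Both are denoted by $\|\cdot\|$. The class $\PD$ consists of the continuous positive definite functions on $\R_+$, and $\Kinf$ and $\KL$ are the usual comparison classes. The upper right Dini derivative is $D^+$. We use freely that a continuous $w:[a,b]\to\R$ with $D^+w\le k$ on $(a,b)$ satisfies $w(b)-w(a)\le k(b-a)$.

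\section{Preliminaries and main result}\label{sec:main}

\subsection{Time-delay systems}

With $x_t(s)=x(t+s)$ for $s\in[-\theta,0]$, we study
\begin{equation}\label{eq:sys}
\dot x(t)=f(x_t,u(t)),\qquad x_0\in\X,\quad u\in\Uc .
\end{equation}
By causality, nothing is lost by considering only bounded inputs. The following assumption, which is the one made in \cite{MWCB26}, is in force throughout.

\begin{assumption}\label{ass}
The map $f:\X\times\R^m\to\R^n$ is continuous, is Lipschitz in its first argument on bounded subsets of $\X\times\R^m$, and satisfies $f(0,0)=0$.
\end{assumption}

On a bounded set we have $|f(\phi,\uu)|\le L\|\phi\|+|f(0,\uu)|$ for some $L$, so $f$ is bounded there. Maximal solutions exist and are unique, and bounded ones are defined on $\R_+$ \cite[Theorem 2]{CKP23}. We extend every solution by $x(s)=x_0(-\theta)$ for $s<-\theta$. Then $x_t$ is also defined for $t<0$, where $\|x_t\|\le\|x_0\|$.

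\subsection{Definitions}

We follow the terminology of \cite{MWCB26}. An \emph{LKF candidate} is a continuous $V:\X\to\R_+$ with \emph{sandwich bounds} $\psi_1,\psi_2\in\Kinf$:
\[
\psi_1(|\phi(0)|)\le V(\phi)\le\psi_2(\|\phi\|)\qquad\forall\phi\in\X .
\]
Constant histories show that $\psi_1\le\psi_2$. We write $\dot V_u(\phi)$ for the derivative $D^+$ at $t=0$ of $t\mapsto V(x_t)$, where $x$ solves \eqref{eq:sys} with $x_0=\phi$ and input $u$.

\begin{definition}[Pointwise ISS LKF, UGS LKF]
An LKF candidate $V$ is a \emph{pointwise ISS LKF} if there are $\chi_0\in\Kinf$ and $\alpha\in\PD$ such that, for all $\phi\in\X$ and $u\in\Uc$,
\begin{equation}\label{eq:pt}
|\phi(0)|\ge\chi_0(\|u\|)\qrq\dot V_u(\phi)\le-\alpha(|\phi(0)|).
\end{equation}
It is in \emph{dissipative form} if $\dot V_u(\phi)\le-\alpha(|\phi(0)|)+\gamma(\|u\|)$ for some $\alpha,\gamma\in\Kinf$ and all $\phi,u$. It is a \emph{UGS LKF} if \eqref{eq:ugs} holds for some $\chi\in\Kinf$ and all $\phi,u$.
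\end{definition}

The dissipative form implies \eqref{eq:pt} with gain $\alpha^{-1}\circ2\gamma$ and rate $\alpha/2$.

\begin{definition}[$V$-ISS, ISS, UGS]
System \eqref{eq:sys} is \emph{$V$-ISS} if there are $\beta\in\KL$ and $\gamma\in\Kinf$ such that all solutions satisfy
\[
V(x_t)\le\beta(V(x_0),t)+\gamma(\|u\|)\qquad\forall t\ge0.
\]
It is \emph{ISS} if this holds with $V=\|\cdot\|$. It is \emph{UGS with overshoot $\sigma\in\Kinf$} if there is $\gamma\in\Kinf$ such that all solutions satisfy $\|x_t\|\le\max\{\sigma(\|x_0\|),\gamma(\|u\|)\}$ for all $t\ge0$.
\end{definition}

An estimate $|x(t)|\le\beta(\|x_0\|,t)+\gamma(\|u\|)$ is equivalent to ISS, and $V$-ISS implies ISS \cite[Proposition 2.6]{MWCB26}.

The next notion measures how far a functional must have fallen from its recent maximum.

\begin{definition}[Peak and deficit]
Let $U$ be an LKF candidate and let $T\ge\theta$. The \emph{peak} of $U$ at $\phi\in\X$ is
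\[
U^T(\phi)=\inf\Big\{\max_{s\in[-T,0]}U(y_s)\ :\ y\in C([-T-\theta,0],\R^n),\ y_0=\phi\Big\},
\]
and its \emph{deficit} is $G(\phi)=U^T(\phi)-U(\phi)\ge0$.
\end{definition}

The peak does not depend on $f$. If $U(\phi)=Q(\phi(0))$, then $U^T(\phi)=\max_{s\in[-\theta,0]}Q(\phi(s))$. Along every solution,
\begin{equation}\label{eq:peak}
U^T(x_t)\le\max_{s\in[t-T,t]}U(x_s).
\end{equation}
Given also $c\ge0$ and $\chi\in\Kinf$, we define for $r,d>0$ the \emph{near-peak set}
\[
\Nc(r,d)=\big\{(\phi,u)\in\X\times\Uc:\ \|\phi\|\le r,\ \|u\|\le r,\ U(\phi)>\max\{1/r,c,\chi(\|u\|)\},\ G(\phi)<d\big\}.
\]
An \emph{Osgood function} is an $\omega\in\Kinf$ with $\int_0^1ds/\omega(s)=\infty$. An example is $\omega(s)=Ls$ with any $L>0$.

\subsection{Main result}

\begin{theorem}[ISS under a peak condition]\label{thm:main}
Let $U$ and $V$ be LKF candidates, possibly equal, and let $\psi_1,\psi_2$ be sandwich bounds of $U$. Fix $T\ge\theta$, $c\ge0$, $\chi,\chi_0\in\Kinf$ and $\alpha\in\PD$. Assume that for every $r>0$ there are $d_r>0$ and an Osgood function $\omega_r$ such that all $(\phi,u)\in\Nc(r,d_r)$ satisfy
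\begin{gather}
|\phi(0)|\ge\chi_0(\|u\|)\qrq\dot V_u(\phi)\le-\alpha(|\phi(0)|),\tag{P}\label{P}\\
\max\{\dot U_u(\phi),\dot V_u(\phi)\}\le\omega_r(G(\phi)).\tag{H}\label{H}
\end{gather}
If $U=V$, then \eqref{H} is required only when $V(\phi)>\psi_1(\|\phi\|)$. Put
\[
\ell(s)=\max\{c,\ \chi(s),\ \psi_2(\chi_0(s))\}.
\]
Then the following hold.
\begin{enumerate}[label=(\roman*)]
\item All solutions exist on $\R_+$, and there is $\beta\in\KL$ such that they satisfy, for all $t\ge0$,
\[
U(x_t)\le\max\{\psi_2(\|x_0\|),\ell(\|u\|)\},\qquad U(x_t)\le\beta(\|x_0\|,t)+\ell(\|u\|).
\]
\item If $c=0$, or if $V$ is a pointwise ISS LKF, then \eqref{eq:sys} is ISS.
\item In the situation of (ii), if $V$ is also a UGS LKF or is in dissipative form, then \eqref{eq:sys} is $V$-ISS.
\end{enumerate}
\end{theorem}

The peak need not be computed. Since $\omega_r$ is increasing, it suffices to check the hypotheses with $(W-U)^+$ in place of $G$, for any functional $W\le U^T$. The following special case does not mention the peak at all.

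\begin{corollary}[Sandwich threshold]\label{cor:simple}
Let $V$ be a pointwise ISS LKF with lower sandwich bound $\psi_1$. If there are $c\ge0$ and $\chi\in\Kinf$ such that, for all $\phi$ and $u$,
\begin{equation}\label{eq:thr}
V(\phi)>\max\{c,\ \psi_1(\|\phi\|),\ \chi(\|u\|)\}\qrq\dot V_u(\phi)\le0,
\end{equation}
then \eqref{eq:sys} is ISS.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $U=V$, $T=\theta$, $d_r=1$ and $\omega_r=\id$.
\end{proof}

The second theorem shows the limits of these statements.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\rho\in\Kinf$ satisfy $\rho\ge\id$ and $\rho(s)>s$ for arbitrarily large $s$. There are a system \eqref{eq:sys} with $n=m=2$ and $\theta=1$ that satisfies Assumption~\ref{ass}, and a functional $V$ that is Lipschitz on bounded sets, such that:
\begin{enumerate}[label=(\alph*)]
\item for all $\phi$ and $u$, and with $\alpha(s)=\min\{s,s^2\}$,
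\[
|\phi(0)|\le V(\phi)\le\rho(\|\phi\|),\qquad \dot V_u(\phi)\le-\alpha(|\phi(0)|)+\|u\|;
\]
\item the system is UGS with overshoot $\rho$;
\item the system is not ISS;
\item for every $\omega\in\Kinf$ with $\int_0^1ds/\omega(s)<\infty$, there is an LKF candidate $U$ such that $(U,V)$ satisfies all hypotheses of Theorem~\ref{thm:main} with $\omega_r=\omega$, except the Osgood property.
\end{enumerate}
\end{theorem}

In this example $\psi_1=\id$. If $\psi_1$ is replaced by $\rho$ in \eqref{eq:thr}, then the premise is never met, by (a). So the threshold in Corollary~\ref{cor:simple} cannot be raised on an unbounded set, however slightly. Raising it on a bounded set is harmless, because this is absorbed by $c$. By (d), no non-Osgood function can be admitted in Theorem~\ref{thm:main}.

Theorem~\ref{thm:sharp} is proved in Section~\ref{sec:sharp} and Theorem~\ref{thm:main} in Section~\ref{sec:proof}.

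\section{Discussion}\label{sec:disc}

\subsection{Relations to existing results}

The closest result is \cite[Theorem 2.18]{MWCB26}: if a pointwise ISS LKF $V$ is also a UGS LKF, then the system is $V$-ISS. It follows from Theorem~\ref{thm:main}(iii) with $U=V$ and $c=0$. The same is therefore true of the ISS criterion of \cite{KLW17}, which asks that $\dot V_u(\phi)\le-\alpha(|\phi(0)|)$ whenever $V(\phi)\ge\chi(\|u\|)$.

The proof in \cite{MWCB26}, like Krasovskii's, uses a bound on $\dot x$ to find short intervals on which $V$ loses a fixed amount. Monotonicity of $V$ then allows the losses to be added up. We borrow the first step. In our setting $V$ may regain most of each loss, and the Osgood condition is what keeps it from regaining all of it.

Testing a function only near its running maximum is Razumikhin's idea. Its ISS version, due to Teel \cite{Teel98}, concerns $U(\phi)=Q(\phi(0))$ and rests on the implication
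\[
U(\phi)\ge\max\{\varrho(U^\theta(\phi)),\chi(\|u\|)\}\qrq\dot U_u(\phi)\le-\alpha(|\phi(0)|),
\]
where $\varrho$ is continuous and $\varrho(s)<s$ for $s>0$. This hypothesis is also a case of Theorem~\ref{thm:main}. Take $V=U$, $c=0$, and let $d_r$ be the minimum of $s-\varrho(s)$ on $[1/r,1/r+\psi_2(r)]$. Teel's condition, like the Halanay-type condition of \cite[Theorem 2]{CKPW23}, demands a strict decrease at the peak. Condition \eqref{H} does not. For linear $\omega_r$ it is Halanay's inequality in the critical case of equal coefficients.

For systems without inputs, non-strict Razumikhin conditions and differential inequalities with a maximum have been used to prove convergence of solutions by Haddock and Terj\'eki \cite{HT83} and, without a Lipschitz condition, by Terj\'eki and Bartha \cite{TB11}. The elementary Lemma~\ref{lem:gap} belongs to this circle of ideas. Functionals restricted to Razumikhin-type sets appear for linear systems in \cite{MZ15}, and the use of an auxiliary function to make up for a non-strict inequality goes back to Matrosov \cite{Mat62}.

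The criteria of \cite{CPM17,CKPW23,LCW24} need the dissipative form and compare the dissipation rate with the growth of $f$ or $V$. Theorem~\ref{thm:main} needs neither. We do not claim that every functional covered by those criteria satisfies our hypotheses.

\subsection{Example}

Let $\zeta:\R\to\R_+$ be smooth, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Let $g:\X\times\R^m\to\R^n$ be any map that is Lipschitz on bounded sets. With $\theta=1$, consider
\begin{equation}\label{eq:ex}
\dot x(t)=Ax(t)+Bx(t-1)-\zeta\big(|x(t)|^2-|u(t)|^2\big)x(t)+\zeta\big(|u(t)|^2-|x(t)|^2\big)g(x_t,u(t)).
\end{equation}
Suppose that symmetric matrices $P\succ0$ and $Z\succeq0$ satisfy the non-strict inequality
\[
\begin{pmatrix}A^\top P+PA+Z&PB\\B^\top P&-Z\end{pmatrix}\preceq0,
\]
and put $V(\phi)=\phi(0)^\top P\phi(0)+\int_{-1}^0\phi(s)^\top Z\phi(s)\,ds$. The scalar case $-A=B=P=Z=1$ with $g=0$ is the example of \cite{MWCB26}.

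\begin{proposition}
For every such $g$, Theorem~\ref{thm:main} applies with $U=V$ and shows that \eqref{eq:ex} is ISS. In the scalar case $-A=B=P=Z=1$ with $g(\phi,\uu)=\|\phi\|$, the functional $V$ is neither a UGS LKF nor in dissipative form.
\end{proposition}

\begin{proof}
If $|\phi(0)|\ge2\|u\|$, the term containing $g$ vanishes. The matrix inequality then gives \eqref{eq:pt} with $\chi_0(s)=2s$ and $\alpha(s)=2\lambda_{\min}(P)s^2\min_{[3s^2/4,s^2]}\zeta$.

Take $T=1$ and $C>0$ with $Z\preceq CP$. Suppose that $G(\phi)<1$, and write $\pi(s)=\phi(s)^\top P\phi(s)$. Some extension $y$ of $\phi$ satisfies, for all $s\in[-1,0]$,
\[
\pi(s)+\int_{-1}^s\phi^\top Z\phi\le V(y_s)\le V(\phi)+1 .
\]
Hence $\pi(s)\le\pi(0)+1+C\int_s^0\pi$. Gronwall's lemma gives $V(\phi)\le\Gamma(\pi(0)+1)$ with $\Gamma=1+Ce^C$. Choose $c=2\Gamma$ and $\chi(s)=8\Gamma|P|s^2$. Then $|\phi(0)|\ge2\|u\|$ on $\Nc(r,1)$, so $\dot V_u(\phi)\le0$ there, and \eqref{H} holds.

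In the scalar case, take $u\equiv1$ and $\phi(0)=\phi(-1)=1/2$. Then $\dot V_u(\phi)=\zeta(3/4)\|\phi\|$. Among such histories, both this derivative and $V(\phi)$ can be made arbitrarily large.
\end{proof}

So neither \cite{MWCB26,KLW17} nor the criteria based on the dissipative form apply to this functional. The comparison says nothing about other functionals for the same system.

\subsection{Sharpness}\label{sec:sharp}

The construction takes two devices from \cite{DP26}: a maximum over past samples discounted by the dissipated amount, and a factor in the dynamics that vanishes when the current sample attains this maximum. Here the functional can recover its losses only in thin shells, which keeps it within any prescribed margin above the norm.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Choose $R_1\ge4$ and $R_{k+1}\ge R_k+4$ with $\rho(R_k)>R_k$. By continuity there are $\eps_k\in(0,1]$ such that
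\[
I_k=[a_k,a_k']:=[R_k-\eps_k,R_k+\eps_k]\quad\text{satisfies}\quad a_k'\le\rho(a_k).
\]
Let $b(s)=\max_k(\eps_k-|s-R_k|)^+$. This function is $1$-Lipschitz, takes values in $[0,1]$ and vanishes outside the $I_k$. The map $s\mapsto s+b(s)$ is non-decreasing and bounded by $\rho$. For $\phi=(\phi_1,\phi_2)$ define
\begin{align*}
J(\phi,s)&=\phi_2(0)-\phi_2(s)+\int_s^0\phi_2(\tau)\,d\tau,\\
V(\phi)&=\max_{s\in[-1,0]}\Big\{|\phi(s)|+b(|\phi(s)|)\min\{J(\phi,s),1\}-\int_s^0\alpha(|\phi(\tau)|)\,d\tau\Big\}.
\end{align*}
The expression in braces is Lipschitz in $\phi$ on bounded sets, uniformly in $s$, and hence so is $V$. Taking $s=0$ for the lower bound, we get
\begin{equation}\label{eq:Vb}
|\phi(0)|\le V(\phi)\le\|\phi\|+b(\|\phi\|)\le\rho(\|\phi\|).
\end{equation}
With $x=(p,q)$, the system is
\begin{equation}\label{eq:cex}
\dot p(t)=-p(t)+K(\|x_t\|)\big(V(x_t)-|x(t)|\big)u_1(t),\qquad \dot q(t)=-q(t)+u_2(t).
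\end{equation}
Here $K:\R_+\to[1,\infty)$ is non-decreasing and locally Lipschitz, and will be fixed in the proof of (c). Assumption~\ref{ass} holds. Along solutions,
\begin{equation}\label{eq:norm}
D^+|x|(t)\le-|x(t)|+\|u\|+K(\|x_t\|)\big(V(x_t)-|x(t)|\big)\|u\|
\end{equation}
for every $t\ge0$, because the right-hand side is continuous and bounds the derivative of $|x|$ almost everywhere.

\smallskip
\underline{Proof of (a).} The sandwich bounds are \eqref{eq:Vb}. Let $x$ be the solution with $x_0=\phi$ and input $u$. Then $V(x_t)=\max_{s\in[t-1,t]}E(s,t)$, where
\[
E(s,t)=|x(s)|+b(|x(s)|)\min\Big\{q(t)-q(s)+\int_s^tq,\ 1\Big\}-\int_s^t\alpha(|x|).
\]
For $t\ge s^+$, the first argument of the minimum has $t$-derivative $u_2(t)$ almost everywhere. Put $\Lambda=\|u\|-\alpha(|\phi(0)|)$. Since $0\le b\le1$, we have, as $t\downarrow0$ and uniformly in $s\in[t-1,t]$,
\[
E(s,t)\le E(s,s^+)+(t-s^+)\Lambda+o(t).
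\]
For $s\le0$ we have $E(s,0)\le V(\phi)$. For $0<s\le t$ we have
\[
E(s,s)=|x(s)|\le V(\phi)+s\Lambda+o(t).
\]
This follows from continuity if $|\phi(0)|<V(\phi)$, and from \eqref{eq:norm} and $\alpha\le\id$ if $|\phi(0)|=V(\phi)$. Thus $V(x_t)\le V(\phi)+t\Lambda+o(t)$, as required.

\smallskip
\underline{Proof of (b).} Put $\lambda_0=\max\{\|x_0\|,\|u\|\}$, and let $\lambda>\lambda_0$ satisfy $b(\lambda)=0$. Suppose that $|x|$ first reaches $\lambda$ at time $t_1$. By \eqref{eq:Vb}, $V(x_{t_1})=\lambda$. So the right-hand side of \eqref{eq:norm} is negative at $t_1$, and hence near $t_1$. Then $|x|$ decreases just before $t_1$, a contradiction. The infimum of the admissible $\lambda$ is $\lambda_0$, unless $\lambda_0\in I_k$ for some $k$, in which case it is $a_k'\le\rho(\lambda_0)$. Hence $\|x_t\|\le\rho(\lambda_0)$ for all $t\ge0$.

\smallskip
\underline{Proof of (c).} Put $q_k=\eps_k/4$. Choose a smooth $\frac12$-periodic function $p_k$, made of narrow spikes, with
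\[
0\le p_k\le p_k(0)=\sqrt{R_k^2-q_k^2},\qquad\int_0^1p_k^2\le\frac{\eps_k^2}{32}.
\]
Let $y(t)=(p_k(t),q_k)$. For every $t$ we have $\|y_t\|=R_k$, and $|y(s)|=R_k$ for some $s\in[t-1,t-\frac12]$. For this sample, $J(y_t,s-t)=q_k(t-s)\in[\eps_k/8,1]$. Since $\alpha(|y|)\le p_k^2+q_k^2$,
\[
V(y_t)\ge R_k+\frac{\eps_k^2}{8}-\frac{\eps_k^2}{32}-\frac{\eps_k^2}{16}\ge|y(t)|+\frac{\eps_k^2}{32}.
\]
Neither $V$ nor $p_k$ depends on $K$. We now fix $K$ so that $K(R_k)\ge32\eps_k^{-2}\max|\dot p_k+p_k|$ for all $k$. Then $y$ solves \eqref{eq:cex} with
\[
u_1(t)=\frac{\dot p_k(t)+p_k(t)}{K(R_k)\,(V(y_t)-|y(t)|)},\qquad u_2(t)=q_k,
\]
and $\|u\|\le2$. An ISS estimate with gain $\gamma$ would give $R_k\le\gamma(2)$ for all $k$, which is impossible.

\smallskip
\underline{Proof of (d).} Put $F_k=K(a_k'+1)(a_k'+2)^2$. Choose an unbounded $h\in C^1(\R_+,\R_+)$ with $h(0)=0$ that is constant on each $I_k$, is strictly increasing on the complementary intervals, and satisfies
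\begin{equation}\label{eq:h}
F_kh'(s)=\omega\big(h(a_k)-h(s)\big)\qquad\text{for }s\in[a_k-\delta_k,a_k]
\end{equation}
with some $\delta_k\in(0,1)$. This is possible because $1/\omega$ is integrable at $0$. Indeed, to the left of $a_k$ define $h(a_k)-h(s)$ as the number $z$ with $\int_0^zd\tau/\omega(\tau)=(a_k-s)/F_k$. This gives \eqref{eq:h} and $h'(a_k)=0$.

Let $U(\phi)=h(|\phi(0)|)$. It is an LKF candidate, since $h$ is continuous, non-decreasing, positive definite and unbounded. Take $T=1$, $c=h(1)$ and $\chi(s)=h(2s)+s$. Condition \eqref{P} holds everywhere by (a), with gain $\alpha^{-1}(2\,\cdot)$ and rate $\alpha/2$.

Given $r$, choose $d_r>0$ smaller than each of the following:
\begin{itemize}
\item $h(a_k)-h(a_k-\delta_k)$ and $h(a_k'+1)-h(a_k')$, for the finitely many $k$ with $a_k\le r$;
\item $h(s')-h(s)$, for all intervals $[s,s']\subset[0,r]$ of length at least $1/K(r)$ that meet no $I_k$.
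\end{itemize}
The numbers in the second group have a positive lower bound by compactness.

Let $(\phi,u)\in\Nc(r,d_r)$, and put $s=|\phi(0)|$ and $R=\|\phi\|$. Then $G(\phi)=h(R)-h(s)$ and $s>\max\{1,2\|u\|\}$. So $\dot V_u(\phi)<0$ by (a), and \eqref{eq:norm} gives
\[
\dot U_u(\phi)\le\frac s2\,h'(s)\big(K(R)(V(\phi)-s)-1\big).
\]
If $s$ lies in some $I_k$, then $h'(s)=0$. If $[s,R]$ meets no $I_k$, then $V(\phi)\le R<s+1/K(r)$. In both cases $\dot U_u(\phi)\le0$. In the remaining case, $s<a_k\le R$ for some $k$, and $G(\phi)<d_r$ forces $s>a_k-\delta_k$ and $R<a_k'+1$. Then $V(\phi)\le a_k'+2$, and \eqref{eq:h} yields
\[
\dot U_u(\phi)\le F_kh'(s)=\omega\big(h(a_k)-h(s)\big)\le\omega(G(\phi)).
\]
Thus \eqref{H} holds with $\omega_r=\omega$.
\end{proof}

\section{Auxiliary stability results}\label{sec:tools}

We use two known facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Let $\hat\beta:\R_+^2\to\R_+$ be non-decreasing in its first argument and non-increasing in its second. If $\hat\beta(\cdot,0)$ is bounded by a $\Kinf$ function and $\hat\beta(s,t)\to0$ as $t\to\infty$ for each $s$, then $\hat\beta$ is bounded by a $\KL$ function \cite[Proposition A.17]{Mir23}.
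\item\label{F2} System \eqref{eq:sys} is ISS if it is UGS and has the \emph{uniform limit property}: there is $\gamma\in\Kinf$ such that for all $\eps,r>0$ there is $\tau$ for which every solution with $\|x_0\|,\|u\|\le r$ satisfies $\|x_t\|\le\eps+\gamma(\|u\|)$ at some $t\in[0,\tau]$. See \cite[Theorem 5]{MiW18} and \cite[Theorem 4.2]{MWCB26}.
\end{enumerate}

\subsection{Persistence of a deficit}

\begin{lemma}[Osgood comparison]\label{lem:gap}
Let $\omega$ be an Osgood function and $d>0$. Let $z:\R_+\to(0,d]$ be the decreasing function defined by $\int_{z(t)}^dds/\omega(s)=t$. Suppose that $w:[t_0,t_1]\to(-\infty,M]$ is continuous, that $w(t_0)\le M-d$, and that for $t\in[t_0,t_1)$
\[
w(t)>M-d\qrq D^+w(t)\le\omega(M-w(t)).
\]
Then $w(t)\le M-z(t-t_0)$ on $[t_0,t_1]$.
\end{lemma}

\begin{proof}
The Osgood property ensures that $z$ is defined and positive on $\R_+$, and $\dot z=-\omega(z)$. Let $g(t)=w(t)-M+z(t-t_0)$, so that $g(t_0)\le0$. Wherever $g>0$ we have $M-w<z\le d$, and thus $D^+g\le\omega(M-w)-\omega(z)\le0$. Hence $g$ cannot become positive.
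\end{proof}

\subsection{Removing an offset}

\begin{proposition}[Practical ISS $\Rightarrow$ ISS]\label{prop:offset}
Suppose that \eqref{eq:sys} has a pointwise ISS LKF $V$. Suppose also that, for some $\beta\in\KL$, $\gamma\in\Kinf$ and $c\ge0$, all solutions satisfy
\begin{equation}\label{eq:isps}
|x(t)|\le\beta(\|x_0\|,t)+\gamma(\|u\|)+c\qquad\forall t\ge0 .
\end{equation}
Then \eqref{eq:sys} is ISS.
\end{proposition}

\begin{proof}
We first show that for all $B,\eps>0$ there are $\delta,\tau>0$ such that
\begin{equation}\label{eq:claim}
\|u\|\le\delta,\quad t\ge\tau,\quad |x|\le B\text{ on }[t-\tau-\theta,t]\qrq|x(t)|\le\eps .
\end{equation}
Otherwise there are solutions $x^k$ with inputs $\|u^k\|\le1/k$, and times $t_k\ge k$, such that $|x^k|\le B$ on $[t_k-k-\theta,t_k]$ and $|x^k(t_k)|>\eps$. The functions $x^k(t_k+\cdot)$ have a common Lipschitz constant on $[-k,0]$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly on $(-\infty,0]$ to a bounded Lipschitz function $y$ with $|y(0)|\ge\eps$. Dominated convergence in the integral form of \eqref{eq:sys} shows that $\dot y(t)=f(y_t,0)$. For $u=0$ the premise of \eqref{eq:pt} always holds, so
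\[
V(y_0)+\int_s^0\alpha(|y(t)|)\,dt\le V(y_s)\qquad\forall s\le0 .
\]
The right-hand side is bounded, so $\alpha(|y|)$ is integrable on $(-\infty,0]$. As $y$ is bounded and Lipschitz, Barbalat's lemma gives $y(s)\to0$ as $s\to-\infty$. Then $V(y_s)\to0$, so $V(y_0)=0$ and $y(0)=0$. This contradiction proves \eqref{eq:claim}.

\emph{UGS.} Let $\mu(s)=\sup\{\|x_t\|:t\ge0,\ \|x_0\|\le s,\ \|u\|\le s\}$. It is non-decreasing, and finite by \eqref{eq:isps}. Given $\eps$, take $\delta,\tau$ from \eqref{eq:claim} with $B=\mu(1)$, and let $s\le\min\{1,\delta\}$. The solutions in question satisfy $|x(t)|\le\eps$ for $t\ge\tau$. For $t\le\tau$, Gronwall's lemma gives
\[
\|x_t\|\le\Big(s+\tau\max_{|\uu|\le s}|f(0,\uu)|\Big)e^{L\tau}
\]
with $L$ independent of $s$, and this is at most $\eps$ for small $s$. So $\mu(s)\to0$ as $s\to0$. Hence $\mu$ has a $\Kinf$ majorant, which proves UGS.

\emph{Uniform limit property.} Let
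\[
g(s)=\sup_{R>0}\ \limsup_{t\to\infty}\ \sup\{\|x_t\|:\|x_0\|\le R,\ \|u\|\le s\}.
\]
This function is non-decreasing and bounded by $\gamma+c$. By \eqref{eq:isps} and \eqref{eq:claim} with $B=\gamma(1)+c+1$, it tends to $0$ as $s\to0$. Let $\bar g\in\Kinf$ be a majorant. Given $\eps,r>0$, choose $0=s_0<\dots<s_N=r$ with $\bar g(s_i)\le\bar g(s_{i-1})+\eps/2$. There is a time $t$ such that, for each $i$, we have $\|x_t\|\le\bar g(s_i)+\eps/2$ whenever $\|x_0\|\le r$ and $\|u\|\le s_i$. Thus $\|x_t\|\le\bar g(\|u\|)+\eps$ whenever $\|x_0\|,\|u\|\le r$. Now \ref{F2} gives ISS.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Assume the hypotheses of the theorem. For a solution $x$ with input $u$, write
\[
w(t)=U(x_t),\qquad v(t)=V(x_t),\qquad \ell=\ell(\|u\|).
\]
We first restate the hypotheses along $x$. Let $t\ge0$ and $M,r,d>0$ satisfy
\begin{equation}\label{eq:setup}
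w\le M\text{ on }[t-T,t],\qquad \max\{\psi_1^{-1}(M),\|u\|\}\le r,\qquad d\le d_r,\qquad M-d\ge\max\{\ell,1/r\}.
\end{equation}
Since $T\ge\theta$, we have $\|x_t\|\le r$. By \eqref{eq:peak}, $G(x_t)\le M-w(t)$. If in addition $w(t)>M-d$, then $(x_t,u(t+\cdot))\in\Nc(r,d_r)$, and therefore
\begin{gather}
|x(t)|\ge\chi_0(\|u\|)\qrq D^+v(t)\le-\alpha(|x(t)|),\label{eq:P1}\\
\max\{D^+w(t),D^+v(t)\}\le\omega_r(M-w(t)).\label{eq:H1}
\end{gather}
When $U=V$, we obtain \eqref{eq:H1} under the further condition
\begin{equation}\label{eq:margin}
\psi_1(\|x_t\|)\le M-d .
\end{equation}
In both lemmas below, \eqref{eq:margin} is derived from the pointwise dissipation.

\begin{lemma}[Invariance]\label{lem:inv}
Let $t_0\ge0$ lie in the interval of existence and let $M\ge\ell$. If $w\le M$ on $[t_0-T,t_0]$, then the solution exists on $\R_+$ and $w\le M$ on $[t_0,\infty)$.
\end{lemma}

\begin{proof}
Suppose that $w$ reaches a value $M'>M$, and let $t_1>t_0$ be the first such time. Put
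\[
r=\max\{\psi_1^{-1}(M'),\|u\|,2/M'\},\qquad d=\min\{d_r,(M'-M)/2\}.
\]
Then \eqref{eq:setup} holds with $M'$ in place of $M$ for all $t\in[t_0,t_1]$.

Suppose that $U=V$. If $\psi_1(|x(t_1)|)=M'$, then $\psi_2(|x(t_1)|)>\ell$, so $|x(t_1)|>\chi_0(\|u\|)$. By continuity and \eqref{eq:P1}, $w$ would be non-increasing on a left neighborhood of $t_1$, contrary to the choice of $t_1$. Hence $\psi_1(|x|)<M'$ on the compact interval $[t_0-\theta,t_1]$. After decreasing $d$, condition \eqref{eq:margin} holds with $M'$ on $[t_0,t_1]$.

In either case \eqref{eq:H1} is available, and $w(t_0)\le M'-d$. Lemma~\ref{lem:gap} gives $w(t_1)<M'$, a contradiction. So $w\le M$ as long as the solution exists. The solution is thus bounded and exists on $\R_+$.
\end{proof}

\begin{lemma}[Uniform descent]\label{lem:desc}
For all $\eps,\bar M>0$ there are $\eta,\tau>0$ with the following property. For any solution, any $t_0\ge0$ and any $M$ with $\ell+\eps\le M\le\bar M$,
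\[
w\le M\text{ on }[t_0-T,\infty)\qrq w\le M-\eta\text{ on }[t_0+\tau-T,\infty).
\]
\end{lemma}

\begin{proof}
We fix constants that depend only on $\eps$ and $\bar M$. Let
\[
r=\max\{\psi_1^{-1}(\bar M),\chi^{-1}(\bar M),2/\eps\}.
\]
Let $F>0$ and $\bar V$ bound $|f(\phi,\uu)|$ and $V(\phi)$ for $\|\phi\|,|\uu|\le r$. By compactness, there is $\kappa>0$ with
\[
\psi_2^{-1}(l+\eps/2)\ge\psi_2^{-1}(l)+2\kappa\qquad\forall l\in[0,\bar M].
\]
Put $\delta=\kappa/F$, $\Delta=\theta+\delta$ and $a=\min_{[\kappa,r+\kappa]}\alpha>0$. Choose $d>0$ and an integer $N$ such that
\begin{equation}\label{eq:d}
d\le\min\{d_r,\ \eps/2,\ a\delta\},\qquad\theta\,\omega_r(d)\le a\delta/2,\qquad Na\delta/2>\bar V .
\end{equation}

Now take a solution as in the statement. We have $\chi(\|u\|)\le\bar M$ and $M-d\ge\ell+\eps/2$. So \eqref{eq:setup} holds for all $t\ge t_0$, and $|\dot x|\le F$ almost everywhere on $[t_0,\infty)$.

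Call a time $t\ge t_0+\delta$ \emph{high} if $\psi_2(|x(t)|)\ge\ell+\eps/2$. At a high time,
\[
|x(t)|\ge\psi_2^{-1}(\ell)+2\kappa\ge\chi_0(\|u\|)+2\kappa .
\]
Thus $\chi_0(\|u\|)+\kappa\le|x|\le r$ on $[t-\delta,t]$, and \eqref{eq:P1} gives
\begin{equation}\label{eq:high}
t\text{ high},\quad s\in[t-\delta,t],\quad w(s)>M-d\qrq D^+v(s)\le-a .
\end{equation}

\emph{Step 1: \eqref{eq:H1} holds whenever $t\ge t_0+\Delta$ and $w(t)>M-d$.} Only the case $U=V$ needs an argument. Let $t$ be high and suppose that $w(t)>M-d$. By \eqref{eq:high}, $w=v$ cannot rise from the level $M-d$ within $[t-\delta,t]$. So $w>M-d$ on this whole interval. Then \eqref{eq:high} gives $w(t)\le M-a\delta\le M-d$, a contradiction. Hence $\psi_1(|x(t)|)\le w(t)\le M-d$ at high times. At all other times $t\ge t_0+\delta$,
\[
\psi_1(|x(t)|)\le\psi_2(|x(t)|)<\ell+\eps/2\le M-d .
\]
This proves \eqref{eq:margin} for all $t\ge t_0+\Delta$.

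\emph{Step 2: $w(t_1)\le M-d$ for some $t_1\in[t_0+\Delta,t_0+(N+1)\Delta]$.} Suppose not, and split this interval into $N$ blocks $[s,s+\Delta]$. For each block,
\[
\psi_2(\|x_{s+\Delta}\|)\ge w(s+\Delta)>\ell+\eps/2,
\]
so there is a high time $t\in[s+\delta,s+\Delta]$. On $[t-\delta,t]$ we have $D^+v\le-a$. On the rest of the block, which has length $\theta$, Step 1 gives $D^+v\le\omega_r(d)$. By \eqref{eq:d}, $v$ loses at least $a\delta/2$ on each block, and hence more than $\bar V$ in total. This contradicts $0\le v\le\bar V$.

\emph{Step 3: part of the loss is permanent.} Let $z$ be the function of Lemma~\ref{lem:gap} for $\omega_r$ and $d$, and put $\eta=z(T)\in(0,d]$. By Step 1 and that lemma, $w\le M-\eta$ on $[t_1,t_1+T]$. Since $M-\eta\ge\ell$, Lemma~\ref{lem:inv} extends this bound to $[t_1,\infty)$. The claim follows with $\tau=(N+1)\Delta+T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
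\underline{Proof of (i).} We have $w\le\psi_2(\|x_0\|)$ on $[-T,0]$. So Lemma~\ref{lem:inv} with $t_0=0$ gives global existence and the first estimate.

Fix $R,\eps>0$, put $\bar M=\psi_2(R)$, and take $\eta,\tau$ from Lemma~\ref{lem:desc}. Let $\|x_0\|\le R$, and let $u$ be arbitrary. If $\bar M<\ell+\eps$, then $w\le\ell+\eps$ at all times. Otherwise $w\le\bar M$ on $[-T,\infty)$. We then apply Lemma~\ref{lem:desc} with $t_0=k\tau$ and $M=\bar M-k\eta$ for $k=0,1,\dots$, as long as $M\ge\ell+\eps$. In both cases,
\[
w(t)\le\ell+\eps\qquad\forall t\ge\lceil\bar M/\eta\rceil\,\tau,
\]
and this time does not depend on $u$. Hence
\[
\hat\beta(R,t)=\sup\big\{(U(x_s)-\ell(\|u\|))^+:\ s\ge t,\ \|x_0\|\le R,\ u\in\Uc\big\}\le\psi_2(R)
\]
satisfies the assumptions of \ref{F1}. This gives the second estimate.

\smallskip
\underline{Proof of (ii).} Put $\ell_0=\max\{\chi,\psi_2\circ\chi_0\}\in\Kinf$. By (i),
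\[
|x(t)|\le\psi_1^{-1}\big(3\beta(\|x_0\|,t)\big)+\psi_1^{-1}\big(3\ell_0(\|u\|)\big)+\psi_1^{-1}(3c).
\]
If $c=0$, this is ISS. If $V$ is a pointwise ISS LKF, apply Proposition~\ref{prop:offset}.

\smallskip
\underline{Proof of (iii).} Under either assumption there is $\gamma_1\in\Kinf$ with
\begin{equation}\label{eq:short}
V(x_t)\le V(x_0)+\gamma_1(\|u\|)\qquad\forall t\in[0,\theta].
\end{equation}
Indeed, one can take the gain in \eqref{eq:ugs}, or $\theta$ times the gain of the dissipative form. Let $\underline\psi,\overline\psi$ be sandwich bounds of $V$. Then $\|x_\theta\|\le\underline\psi^{-1}(V(x_0)+\gamma_1(\|u\|))$. Apply the ISS estimate from time $\theta$ on, and use $V\le\overline\psi(\|\cdot\|)$ and the inequality $\mu(s+s')\le\mu(2s)+\mu(2s')$ for non-decreasing $\mu\ge0$. This gives $\beta_2\in\KL$ and $\gamma_2\in\Kinf$ with
\[
V(x_t)\le\beta_2(V(x_0),t-\theta)+\gamma_2(\|u\|)\qquad\forall t\ge\theta .
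\]
By \ref{F1}, the function equal to $s+\beta_2(s,0)$ for $t<\theta$ and to $\beta_2(s,t-\theta)$ for $t\ge\theta$ has a $\KL$ majorant. Together with \eqref{eq:short}, this proves $V$-ISS with gain $\gamma_1+\gamma_2$.
\end{proof}

\section{Extension of Razumikhin's criterion}\label{sec:raz}

\subsection{Non-strict Razumikhin functions}

We now take $U\ne V$. Call a positive definite, radially unbounded function $Q:\R^n\to\R_+$ \emph{admissible} if it is convex, or if it is $C^1$ with $\nabla Q(y)\ne0$ for $y\ne0$. All norms and all positive definite quadratic forms are admissible. An admissible $Q$ is locally Lipschitz and has one-sided directional derivatives $Q'(y;p)$, which are convex and Lipschitz in $p$.

\begin{theorem}[Two unrelated certificates]\label{thm:raz}
Let $Q$ be admissible, $c\ge0$ and $\chi\in\Kinf$. Suppose that, for all $\phi\in\X$ and $\uu\in\R^m$,
\begin{equation}\label{eq:raz}
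Q(\phi(0))=\max_{s\in[-\theta,0]}Q(\phi(s))>\max\{c,\chi(|\uu|)\}\qrq Q'\big(\phi(0);f(\phi,\uu)\big)\le0 .
\end{equation}
If \eqref{eq:sys} has a pointwise ISS LKF $V$, then it is ISS. If $V$ is in dissipative form, then it is $V$-ISS.
\end{theorem}

No relation between $Q$ and $V$ is assumed, and \eqref{eq:raz} is tested only at exact maxima. The Osgood bound near the maximum comes from the Lipschitz continuity of $f$.

\begin{proof}
Let $U(\phi)=Q(\phi(0))$, and choose $\psi_1,\psi_2\in\Kinf$ with $\psi_1(|y|)\le Q(y)\le\psi_2(|y|)$. Take $T=\theta$, so that $G(\phi)=\max_sQ(\phi(s))-Q(\phi(0))$. Let $\chi_0$ be the gain of $V$ in \eqref{eq:pt}. Enlarging $\chi$, we may assume that $\chi\ge\psi_2\circ\chi_0$. Then $|\phi(0)|\ge\chi_0(\|u\|)$ on every near-peak set, so $\dot V_u(\phi)\le0$ there. It remains to bound $\dot U_u(\phi)$.

Fix $r$, and let $Y=\{y:|y|\le r,\ Q(y)\ge1/r\}$. Put $\xi(y)=y$ in the convex case and $\xi=\nabla Q$ otherwise. There are $a,\lambda_0>0$ such that
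\begin{equation}\label{eq:descent}
Q(y-\lambda\xi(y))\le Q(y)-a\lambda\qquad\forall y\in Y,\ \lambda\in[0,\lambda_0].
\end{equation}
In the convex case this follows from $Q((1-\lambda)y)\le(1-\lambda)Q(y)$. In the $C^1$ case it holds because $\nabla Q$ is uniformly continuous on bounded sets and bounded away from zero on the compact set $Y$.

Let $d_r=a\lambda_0$ and $(\phi,u)\in\Nc(r,d_r)$. Define $\tilde\phi\in\X$ by
\[
\tilde\phi(s)=\phi(s)-\lambda(s)\,\xi(\phi(s)),\qquad\lambda(s)=\frac{\big(Q(\phi(s))-Q(\phi(0))\big)^+}{a}\le\frac{G(\phi)}{a}<\lambda_0 .
\]
If $\lambda(s)>0$, then $\phi(s)\in Y$. So \eqref{eq:descent} gives $Q(\tilde\phi(s))\le Q(\phi(0))$ for all $s$. Also $\tilde\phi(0)=\phi(0)$. Hence \eqref{eq:raz} applies to $\tilde\phi$ and every $\uu$ with $|\uu|\le\|u\|$. Moreover, $\|\tilde\phi-\phi\|\le a^{-1}G(\phi)\max_{|y|\le r}|\xi(y)|$. By the Lipschitz properties of $Q$ and $f$, there is $L_r>0$, depending only on $r$, such that
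\begin{equation}\label{eq:lin}
Q'\big(\phi(0);f(\phi,\uu)\big)\le Q'\big(\phi(0);f(\tilde\phi,\uu)\big)+L_rG(\phi)\le L_rG(\phi)\qquad\text{for }|\uu|\le\|u\| .
\end{equation}

The solution starting at $\phi$ satisfies
\[
\frac{x(t)-\phi(0)}t=\frac1t\int_0^tf(\phi,u(s))\,ds+o(1)\qquad\text{as }t\downarrow0 .
\]
So every cluster point $p$ of this quotient lies in the convex hull of the compact set $\{f(\phi,\uu):|\uu|\le\|u\|\}$. Since $Q$ is locally Lipschitz, $\dot U_u(\phi)=Q'(\phi(0);p)$ for one such $p$. Convexity of $Q'(\phi(0);\cdot)$ and \eqref{eq:lin} give $\dot U_u(\phi)\le L_rG(\phi)$. Thus \eqref{H} holds with $\omega_r(s)=L_rs$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{The exact overshoot threshold}

We can now say exactly which overshoot bounds may replace condition \eqref{eq:ugs}.

\begin{corollary}[Overshoot dichotomy]\label{cor:over}
For $\sigma\in\Kinf$ with $\sigma\ge\id$, the following are equivalent.
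\begin{enumerate}[label=(\roman*)]
\item Every system \eqref{eq:sys}, of any dimensions and delay, that satisfies Assumption~\ref{ass}, has a pointwise ISS LKF and is UGS with overshoot $\sigma$, is ISS.
\item $\sigma(s)=s$ for all sufficiently large $s$.
\end{enumerate}
The equivalence remains true if the LKF in (i) is required to be in dissipative form.
\end{corollary}

\begin{proof}
If (ii) fails, then Theorem~\ref{thm:sharp} with $\rho=\sigma$ gives a counterexample to (i) in dissipative form.

Suppose that $\sigma(s)=s$ for $s\ge c$. Then UGS with overshoot $\sigma$ gives $\|x_t\|\le\max\{\|x_0\|,c,\gamma(\|u\|)\}$. Let $|\phi(0)|=\|\phi\|>\max\{c,\gamma(|\uu|)\}$. The solution from $\phi$ with constant input $\uu$ satisfies $|x(t)|\le|\phi(0)|$ for $t\ge0$, and its right derivative at $0$ is $f(\phi,\uu)$. This gives \eqref{eq:raz} with $Q=|\cdot|$ and $\chi=\gamma$. Theorem~\ref{thm:raz} yields ISS.
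\end{proof}

\section{Conclusion and perspectives}

To obtain ISS from pointwise dissipation, the LKF need not be monotone above the input level. It is enough that it approaches its recent peak at an Osgood rate, and the peak may be measured by another functional. In particular, pointwise dissipation can be combined with an unrelated admissible non-strict Razumikhin function, or with UGS without overshoot. Over the class of all systems, the sandwich threshold, the Osgood condition and the overshoot bound are sharp in the sense of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:over}.

Two questions remain open. Our counterexample for non-Osgood rates uses $U\ne V$, and we have not shown that the Osgood condition is necessary when $U=V$. It would also be useful to have one condition on a given functional that contains both Theorem~\ref{thm:main} and the growth criteria of \cite{CKPW23,LCW24}.

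\begin{thebibliography}{99}

\bibitem{BCMW26} L.~Brivadis, A.~Chaillet, A.~Mironchenko, F.~Wirth. Counterexamples in Lyapunov-Krasovskii and input-to-state stability theory. Unpublished report, 2026. Cited as described in \cite{MWCB26}.

\bibitem{CKP23} A.~Chaillet, I.~Karafyllis, P.~Pepe, Y.~Wang. The ISS framework for time-delay systems: a survey. \emph{Math. Control Signals Systems} 35 (2023), 237--306.

\bibitem{CKPW23} A.~Chaillet, I.~Karafyllis, P.~Pepe, Y.~Wang. Growth conditions for global exponential stability and exp-ISS of time-delay systems under point-wise dissipation. \emph{Systems Control Lett.} 178 (2023), 105570. arXiv:2205.07706.

\bibitem{CPM17} A.~Chaillet, P.~Pepe, P.~Mason, Y.~Chitour. Is a point-wise dissipation rate enough to show ISS for time-delay systems? \emph{IFAC-PapersOnLine} 50(1) (2017), 14356--14361.

\bibitem{DP26} V.~De Iuliis, P.~Pepe. A candidate counterexample to a conjecture on ISS for time-delay systems. arXiv:2609.22491, 2026.

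\bibitem{HT83} J.~R.~Haddock, J.~Terj\'eki. Liapunov-Razumikhin functions and an invariance principle for functional differential equations. \emph{J. Differential Equations} 48 (1983), 95--122.

\bibitem{KLW17} H.~G.~Kankanamalage, Y.~Lin, Y.~Wang. On Lyapunov-Krasovskii characterizations of input-to-output stability. \emph{IFAC-PapersOnLine} 50(1) (2017), 14362--14367.

\bibitem{KPJ08} I.~Karafyllis, P.~Pepe, Z.-P.~Jiang. Input-to-output stability for systems described by retarded functional differential equations. \emph{Eur. J. Control} 14 (2008), 539--555.

\bibitem{Kra63} N.~N.~Krasovskii. \emph{Stability of Motion}. Stanford University Press, 1963.

\bibitem{LCW24} E.~Loko, A.~Chaillet, Y.~Wang, I.~Karafyllis, P.~Pepe. Growth conditions to ensure input-to-state stability of time-delay systems under point-wise dissipation. \emph{Proc. 63rd IEEE Conference on Decision and Control} (2024), 7902--7907.

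\bibitem{Mat62} V.~M.~Matrosov. On the stability of motion. \emph{J. Appl. Math. Mech.} 26 (1962), 1337--1353.

\bibitem{MZ15} I.~V.~Medvedeva, A.~P.~Zhabko. Synthesis of Razumikhin and Lyapunov--Krasovskii approaches to stability analysis of time-delay systems. \emph{Automatica} 51 (2015), 372--377.

\bibitem{Mir23} A.~Mironchenko. \emph{Input-to-State Stability: Theory and Applications}. Springer, 2023.

\bibitem{MiW18} A.~Mironchenko, F.~Wirth. Characterizations of input-to-state stability for infinite-dimensional systems. \emph{IEEE Trans. Automat. Control} 63 (2018), 1692--1707.

\bibitem{MWCB26} A.~Mironchenko, F.~Wirth, A.~Chaillet, L.~Brivadis. A superposition approach for the ISS Lyapunov-Krasovskii theorem with pointwise dissipation. arXiv:2603.15346, 2026 (revised version).

\bibitem{PeJ06} P.~Pepe, Z.-P.~Jiang. A Lyapunov--Krasovskii methodology for ISS and iISS of time-delay systems. \emph{Systems Control Lett.} 55 (2006), 1006--1014.

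\bibitem{Son89} E.~D.~Sontag. Smooth stabilization implies coprime factorization. \emph{IEEE Trans. Automat. Control} 34 (1989), 435--443.

\bibitem{Teel98} A.~R.~Teel. Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem. \emph{IEEE Trans. Automat. Control} 43 (1998), 960--964.

\bibitem{TB11} J.~Terj\'eki, M.~Bartha. On the convergence of solutions of nonautonomous functional differential equations. \emph{Electron. J. Qual. Theory Differ. Equ.}, Proc. 9th Coll. QTDE (2011), No.~16.

\end{thebibliography}

\end{document}
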